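# Autocorrelation functions, time reversal symmetry and the sextic oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** For chaotic circuits with time reversal symmetry (TRS), Wu, Shivam and Chan found that the sign of the mean two-point autocorrelation function (2PAF) records whether the operator is symmetric or antisymmetric, and that the second moment is given by a three-state Potts model. We determine the full distribution of the 2PAF of long Pauli strings in the Thouless scaling limit. We prove convergence in law in three one-dimensional models: (i) the global or Floquet TRS random phase model, for contiguous off-diagonal strings and with the local dimension $q$ sent to infinity first; (ii) a global TRS staircase circuit at fixed even $q$, including qubits, with gates of logarithmic size and strings of periodic support; and (iii) a dual Ginibre model. All three give the same two-parameter family of laws, which we construct from an explicit diffusion. Its moments are governed by the algebraic levels of the quasi-exactly solvable sextic oscillator, and the Potts result is the second moment at one value of the coupling. The tails of the law are cubic in the logarithm. As the scaling variable grows, the probability that a single circuit shows the sign of the mean tends to $1/2$, at a rate equal to the gap of the oscillator.

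## I. Introduction

Random quantum circuits make it possible to compute ensemble averages in chaotic many-body systems. An experiment or a simulation, however, usually concerns one system, and correlation functions can vary strongly from one system to the next [2, 3].

Wu, Shivam and Chan [1] studied the 2PAF

$$C=\mathcal N^{-1}\operatorname{Tr}[UOU^\dagger O]$$

of an operator string $O$ with $O^T=fO$, $f=\pm1$, under a TRS circuit $U=U^T$ on a Hilbert space of dimension $\mathcal N$. They found that $\mathbb EC$ has the sign $f$, and that $\mathbb EC^2$ is the partition function of a three-state Potts chain. Their formulas show that the mean and the standard deviation are comparable throughout the Thouless scaling limit [4], in which time and operator length grow together.

This raises a question: **what is the distribution whose second moment is the three-state Potts model?** In particular, how often does one circuit obey the sign rule?

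The closest earlier results concern overlaps of states. Christopoulos, Chan and De Luca [5] computed all their moments from a dilute gas of domain walls in replica space. For open chains they identified a Porter–Thomas variable times a log-normal one, and the same form appears for random tensor networks and orthogonal gates [6, 7]. For operators, Ref. [8] obtains the moments of the Pauli spectrum without TRS, and Ref. [9] obtains means and variances for TRS random matrices without spatial structure. We know of no result beyond the second moment for the 2PAF of a spatially extended TRS circuit.

We borrow the domain wall expansion of Ref. [5], but TRS changes its outcome. A replica can now pair with its own time reverse, so paired and unpaired replicas coexist and convert into each other. The resulting moments grow too fast for Carleman's criterion. We prove convergence in law by also computing moments conditioned on part of the circuit.

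Sec. II gives an overview and Sec. III defines the models. Sec. IV develops the method, Sec. V proves the limit theorem, and Sec. VI analyses the limit law. The lemmas are proved in the appendices.

## II. Results overview

Let $B$ be a standard Brownian motion and $g$ an independent standard Gaussian. For $\beta\in\mathbb R$ define

$$dm_s=\sqrt{2R_s}\,dB_s,\qquad dR_s=(\beta R_s+m_s^2)\,ds,\qquad m_0=R_0=1, \tag{1}$$

and

$$\xi_{x,\beta}=m_x+\sqrt{2R_x}\;g. \tag{2}$$

The variable $s$ is position along the chain in units of the Thouless length, and $x$ is the length of the operator in these units. The martingale $m_s$ describes the conditional mean of $C/\mathbb EC$ given the gates to the left of $s$.

Our results are as follows.

- In the models of Sec. III, $C/\mathbb EC$ converges in law to $\xi_{x,\beta}$, with explicit $x$ and $\beta$ [Theorem 1].
- The $k$-th moment of $\xi_{x,\beta}$ is a finite sum of exponentials in $x$, whose rates are given by the algebraic levels of a sextic oscillator [Theorem 2(i)].
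- The Potts form $\mathbb E\xi^2=3e^{2x}$ holds at $\beta=1$. It fails at every other $\beta$, even if $x$ is rescaled [Eq. (14)]. Other values occur at even times in the random phase model and at finite $q$ in the staircase circuit.
- The probability that $\xi$ is positive is about $0.76$ at $x=0$ and tends exponentially to $1/2$, although $\mathbb E\xi=1$ for all $x$ [Theorem 2(ii)].
- At $\beta=1$ the typical magnitude grows at the rate $0.866$, against $1$ for the root mean square [Theorem 2(iii)].
- The tails obey $\ln\mathbb P(|\xi|>y)\sim-(\ln y)^3/(2x^2)$ [Theorem 2(iv)].

## III. Models

We use an open chain of $L$ qudits, so $\mathcal N=q^L$. In the circuit models $q$ is even, and $X,Y,Z$ denote $\sigma^{x,y,z}\otimes\mathbb 1_{q/2}$. These agree with the operator basis of Ref. [1] at $q=2$. Our counting at larger $q$ relies on their being unitary.

### A. Random phase model (RPM)

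The TRS version [1] of the RPM [10] is

$$U=\Theta_0^{1/2}\,u_t\,\Theta_{t-1}\,u_{t-1}\cdots\Theta_1\,u_1\,\Theta_0^{1/2}.$$

Each $u_i$ is a tensor product of independent one-site gates. Each $\Theta_i$ is diagonal, with entries $e^{\mathrm i\varphi^{(i)}(a)}$, where $\varphi^{(i)}(a)=\sum_j\varphi^{(i,j)}_{a_ja_{j+1}}$. The summands are independent centred Gaussians of variance $\epsilon>0$. In $\Theta_0^{1/2}$ the phases are halved.

For **global TRS**, $u_{t+1-i}=u_i^T$ and $\Theta_{t-i}=\Theta_i$, and the layers are otherwise independent. The one-site gates are drawn from the circular orthogonal ensemble (COE), or from the circular unitary ensemble (CUE) apart from a central COE layer at odd $t$. For **Floquet TRS**, all $u_i$ equal one COE layer and all $\Theta_i$ are equal.

The operator $O$ is any string of $X$'s and $Y$'s on $n$ consecutive sites, with identities elsewhere. For even $t$ we require $n=L$.

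### B. Staircase circuit

Let $L=n+D$ and $\chi=q^D$. Let $w=v_n\cdots v_1$, where the $v_j$ are independent Haar unitaries on the sites $j,\dots,j+D$. This is the random matrix product unitary of Ref. [11]. We impose global TRS by setting $U=w^Tw$.

Fix a period $p\ge1$ dividing $n$. The operator $O$ carries one of $X,Y,Z$ on each site $j\equiv D+1\pmod p$, and the identity elsewhere.

### C. Dual Ginibre model

For $U=w^Tw$, expand $A=wOw^\dagger=\sum_\mu c_\mu O_\mu$ in an orthonormal Hermitian product basis with $O_\mu^T=f_\mu O_\mu$. Then

$$fC=\mathcal N^{-1}\operatorname{Tr}[AA^T]=\sum_\mu f_{\mu_1}\cdots f_{\mu_L}\,c_\mu^2. \tag{3}$$

On one site, $q(q+1)/2$ of the signs are positive and $q(q-1)/2$ are negative. Their sum, $q$, is exactly the square root of their number. Heuristically, this is why the bias and the noise in Eq. (3) stay comparable as sites are added.

In the spirit of Refs. [1, 12], we define the dual Ginibre model for any $q\ge2$ by Eq. (3) with

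$$c_\mu=\langle e|G_{L,\mu_L}\cdots G_{1,\mu_1}|e\rangle .$$

Here $e$ is a real unit vector, and the $G_{j,\mu}$ are independent real $N\times N$ matrices with independent centred Gaussian entries of variance $1/N$.

## IV. Diagrammatical approach

### A. Monomers and dimers

In a product of $k$ copies of $C$, label the initial and final operators of replica $r$ by $+r$ and $-r$. Let $\Omega_k$ be the set of fixed-point-free involutions $\sigma$ of $\{\pm1,\dots,\pm k\}$ that satisfy $\sigma(-e)=-\sigma(e)$. Each replica is then either

- a **monomer**, $\sigma(r)=-r$, paired with its own time reverse; or
- half of a **dimer**, $\sigma(r)=\pm r'$ with $r'\ne r$, of time-parallel or time-reversed type.

*Example.* $\Omega_2$ consists of the three Potts states of Ref. [1]: a pair of monomers and the two types of dimer. The next sizes are $|\Omega_3|=7$ and $|\Omega_4|=25$.

Let $d(\sigma,\tau)$ count the $r>0$ with $\sigma(r)\neq\tau(r)$. Distinct states have $d\ge2$. Equality holds exactly when two monomers fuse into a dimer, a dimer splits, or a dimer changes type.

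Define a symmetric matrix $\Gamma=\Gamma(\beta,\kappa)$ on $\Omega_k$. Its entry is $1$ for a fusion or a splitting, and $\kappa$ for a change of type. Its diagonal entry is $\beta-\kappa$ times the number of dimers. All other entries vanish.

### B. Conditional moments

Let $\mathcal F_s$ be generated by the gates to the left of $s$. For $0<s_1\le\dots\le s_I<x$, consider

$$\mathbb E\prod_{i=1}^I\mathbb E\big[(C/\mathbb EC)^{k_i}\,\big|\,\mathcal F_{s_i}\big]. \tag{4}$$

This is an average of $k=\sum k_i$ replicas, arranged in $I$ groups. Group $i$ uses the original gates up to the *cut* $s_i$, and its own independent copy of the gates beyond it.

Call a state *admissible* at a position if each of its dimers joins replicas that use the same gates there. Let $\Pi_i$ project onto the states admissible after $i$ cuts, and put $\Gamma_i=\Pi_i\Gamma\Pi_i$. With $\mathbf 1$ the all-ones vector, define

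$$Z=\mathbf 1^Te^{(x-s_I)\Gamma_I}\,\Pi_I\cdots e^{(s_2-s_1)\Gamma_1}\,\Pi_1\,e^{s_1\Gamma}\,\mathbf 1. \tag{5}$$

**Lemma 1. The monomer–dimer model is dual to the diffusion.** Eq. (1) has a unique global solution, and all its moments are finite. If $\mathcal F^B_s$ is the filtration of $B$, then for every $\kappa$,

$$Z=\mathbb E\prod_i\mathbb E\big[\xi_{x,\beta}^{k_i}\,\big|\,\mathcal F^B_{s_i}\big].$$

**Lemma 2. Conditional moments determine the limit law.** Let $\mathcal S$ be the set of dyadic multiples of $x$ in $(0,x)$. Let $\xi_\nu$ be real random variables with finite moments, each with a filtration $(\mathcal F^\nu_s)_{s\in\mathcal S}$. Suppose that

$$\mathbb E\prod_i\mathbb E[\xi_\nu^{k_i}\,|\,\mathcal F^\nu_{s_i}]\to Z$$

for all choices of $I$, $k_i$ and $s_i\in\mathcal S$. Then $\xi_\nu$ converges in law to $\xi_{x,\beta}$.

*Proofs.* See Appendix A.

## V. Distribution of the 2PAF

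**Theorem 1.** Fix $x>0$, and take the circuits and operators of Sec. III. Then $C/\mathbb EC$ converges in law to $\xi_{x,\beta}$ in each of the following limits.

**(a) Global or Floquet TRS RPM.** First $q\to\infty$. Then $n,t\to\infty$ with $ne^{-\epsilon(2t-1)}\to x$, keeping $\epsilon$ and the parity of $t$ fixed. Here $\beta=1$ for odd $t$, and $\beta=e^{2\epsilon}$ for even $t$. Precisely, for bounded continuous $F$,

$$\lim_{n,t}\ \limsup_{q\to\infty}\big|\mathbb EF(C/\mathbb EC)-\mathbb EF(\xi_{x,\beta})\big|=0 .$$

**(b) Staircase circuit.** The parameters $q$ and $p$ are fixed, and $n,\chi\to\infty$ with $(1-q^{-2})n/\chi^2\to x$. Here

$$\beta=\frac{q+3-2(q-1)\theta}{q+1},\qquad \theta=\sum_{l=1}^{p-1}\Big(1-\frac lp\Big)q^l. \tag{6}$$

**(c) Dual Ginibre model.** The dimension $q$ is fixed, and $L,N\to\infty$ with $L/N\to x$. Here $\beta=1$.

In each case $\mathbb EC$ eventually has the sign $f$.

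*Examples.* For qubits, $p=1,2,3,4$ give $\beta=\frac53,\,1,\,-\frac19,\,-2$. Thus the qubit string $Y\mathbb 1Y\mathbb 1\cdots$ has the same limit law as the large-$q$ Floquet RPM at odd times.

### A. Random phase model

Label the support $1,\dots,n$, and let $\mathcal F_s$ be generated by the gates acting only on sites $j\le ns/x$. Put $\rho=e^{-\epsilon(t-1/2)}$.

**Lemma 3. Leading diagrams for all moments of the 2PAF.** Fix $L,n,t$ and let $q\to\infty$. Then $fq^n\,\mathbb EC\to\rho^{|\partial O|}$, where $|\partial O|$ counts the bonds leaving the support. The quantity (4) tends to

$$\sum_{\sigma_1,\dots,\sigma_n\ \text{admissible}}\ \prod_{j=1}^{n-1}\mathcal B_{\sigma_j\sigma_{j+1}},\qquad
\mathcal B_{\sigma\tau}=\begin{cases}\rho^{\,d(\sigma,\tau)},&t\text{ odd},\\ \rho^{\,d(\sigma,\tau)}e^{\epsilon d'(\sigma,\tau)},&t\text{ even},\end{cases} \tag{7}$$

where $d'(\sigma,\tau)$ counts the $r>0$ with $\sigma(r)=-\tau(r)$.

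*Proof.* See Appendix B.

*Proof of Theorem 1(a).* A fusion has $d'=0$, and a change of type has $d'=2$. Hence

$$\mathcal B=1+\rho^2\,\Gamma(\beta,\beta)+O(\rho^3).$$

Since $n\rho^2\to x$, the sum (7) tends to $Z$.

Suppose the claim fails for some $F$. Then the $\limsup$ exceeds some $\eta>0$ along a subsequence $(n_\nu,t_\nu)$. List the countably many quantities (4) with cuts in $\mathcal S$. Choose $q_\nu$ so that the discrepancy exceeds $\eta$, and so that the first $\nu$ quantities are within $1/\nu$ of their large-$q$ limits. This sequence contradicts Lemma 2. ∎

*Remark.* If the one-site layers are independent CUE layers, so that TRS is absent, the proof of Lemma 3 leaves only time-parallel dimers. Distinct states then have $d\ge4$. At the same $x$ and with $n=L$, the moments of $q^nC$ therefore tend to those of a centred Gaussian.

### B. Staircase circuit

At finite $q$, states outside $\Omega_k$ are suppressed only by a constant factor per site. They are eliminated by degenerate perturbation theory, in the following standard form.

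**Lemma 4. Elimination of subleading states.** Let $T(\delta)$ be a matrix analytic near $\delta=0$, let $P$ be a coordinate projection, and put $Q=1-P$. Suppose that $T(0)=P+T_\perp$, where $T_\perp=QT_\perp Q$ and $\|T_\perp\|<1$, and that

$$PTP+PTQ(1-T_\perp)^{-1}QTP=P+\delta^2E+O(\delta^3).$$

Then $T^M\to Pe^{yE}P$ as $\delta\to0$ with $M\delta^2\to y>0$.

**Lemma 5. Effective transfer matrix at finite $q$.** Let $h=[(q-1)\theta-1]/(q+1)$. In the limit of Theorem 1(b),

$$\mathbb E\prod_i\mathbb E\big[(f\mathcal NC)^{k_i}\,\big|\,\mathcal F_{s_i}\big]\to e^{khx}Z,$$

where $Z$ is built from $\Gamma(1-2h,1)$, and $\mathcal F_s$ is generated by the first $p\lfloor ns/(px)\rfloor$ gates.

*Proofs.* See Appendix C.

*Proof of Theorem 1(b).* The case $k=1$ gives $f\mathcal N\,\mathbb EC\to e^{hx}$. Hence (4) tends to $Z$ with $\beta=1-2h$, which is Eq. (6). Apply Lemma 2. ∎

### C. Ginibre ensemble

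*Proof of Theorem 1(c).* Label the two factors $c_\mu$ of replica $r$ by $\pm r$, and let $\mathcal F_s$ be generated by the matrices with $j\le Ls/x$. Wick's theorem assigns to each site a perfect matching $\sigma$ of the labels, joining only replicas that share that site.

Together with the pairs $\{r,-r\}$, the matching forms loops. A loop through $l$ replicas contributes $\sum_\mu f_\mu^l$, which is $q$ for odd $l$ and $q^2$ for even $l$. After division by $q^k$, the site weight $W(\sigma)$ equals $1$ if all loops have $l\le2$, that is, if $\sigma\in\Omega_k$. Otherwise $W(\sigma)\le q^{-2}$.

The bond weight is $\mathcal G=1+J_2/N+O(N^{-2})$, where $J_2$ connects matchings that differ in exactly two pairs. On $\Omega_k$ we have $J_2=\Gamma(1,1)$. The ends of the chain contribute the constant $N^{-k}$, and in particular $f\,\mathbb EC=q^L/N$.

Lemma 4, applied to $T=\mathcal GW$ and $\delta=N^{-1/2}$ between consecutive cuts, shows that (4) tends to $Z$. Apply Lemma 2. ∎

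## VI. Fluctuations and the sextic oscillator

Define

$$V(z)=\frac{z^4}8+\frac{\beta z^2}4,\qquad
H_k=-\partial_z^2+\frac{z^2(z^2+\beta)^2}{16}-\frac{2k+3}4z^2-\frac{(2k+1)\beta}4 . \tag{8}$$

For integer $k\ge0$, $H_k$ is the quasi-exactly solvable sextic oscillator [13]. Its *algebraic levels* are the $\lfloor k/2\rfloor+1$ eigenvalues whose eigenfunctions lie in $e^{-V/2}\operatorname{span}(z^k,z^{k-2},\dots)$.

For $0\le j\le\lfloor k/2\rfloor$, define a symmetric tridiagonal matrix $\mathsf J$ and a vector $\mathsf v$ by

$$\mathsf J_{jj}=\beta j,\qquad \mathsf J_{j,j+1}=\sqrt{(j+1)(k-2j)(k-2j-1)},\qquad \mathsf v_j=\sqrt{\frac{k!}{j!\,(k-2j)!}}\,. \tag{9}$$

**Theorem 2.** Fix $\beta\in\mathbb R$, and write $\xi=\xi_{x,\beta}$.

(i) **Moments.** $\mathbb E\xi^k=\mathsf v^Te^{x\mathsf J}\mathsf v$. The eigenvalues of $-\mathsf J$ are the algebraic levels of $H_k$.

(ii) **Sign.** As $x\to\infty$,
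$$\mathbb P(\xi>0)=\tfrac12+(c+o(1))\,e^{-\Delta x},$$
where $c>0$ and $\Delta>0$ is the spectral gap of $H_0$. For $\beta=1$, $1.15<\Delta<1.37$.

(iii) **Typical magnitude.** As $x\to\infty$, $x^{-1}\ln|\xi|$ tends in probability to $\gamma=\frac12(\beta+\langle z^2\rangle)$, where the average has weight $e^{-V}$. For $\beta>0$, in terms of modified Bessel functions,
$$\gamma=\frac\beta4\left[1+\frac{K_{3/4}(\beta^2/16)}{K_{1/4}(\beta^2/16)}\right].$$

(iv) **Tails.** For fixed $x>0$, as $k\to\infty$ and $y\to\infty$ respectively,
$$\ln\mathbb E|\xi|^k\sim x\,(2k/3)^{3/2},\qquad \ln\mathbb P(|\xi|>y)\sim-\frac{(\ln y)^3}{2x^2}.$$

The matrix $\mathsf J$ is the Hamiltonian of second harmonic generation, whose relation to the sextic oscillator is known [14]. The large-$k$ algebraic spectrum is studied in Ref. [15]. The change of variable below follows the Riccati approach to generalized Lyapunov exponents [16].

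*Proof.* Put $z=m/\sqrt R$. Itô's formula gives

$$dz=\sqrt2\,dB-V'(z)\,ds,\quad z_0=1,\qquad \xi=(z_x+\sqrt2g)\exp\Big[\tfrac12\!\int_0^x(\beta+z_s^2)\,ds\Big]. \tag{10}$$

(i) The generator of Eq. (1) is $\mathcal L=R\,\partial_m^2+(\beta R+m^2)\partial_R$. On $\phi_j=m^{k-2j}R^j$ it acts as

$$\mathcal L\phi_j=(k-2j)(k-2j-1)\phi_{j+1}+\beta j\,\phi_j+j\,\phi_{j-1}. \tag{11}$$

In the basis $\mathsf v_j\phi_j$ its matrix is $\mathsf J$. Averaging over $g$ gives $\mathbb E_g(m+\sqrt{2R}g)^k=\sum_j\mathsf v_j^2\phi_j$, and initially $\phi_j=1$. This proves the moment formula. The statement about levels follows from $\phi_j=R^{k/2}z^{k-2j}$ and

$$R^{-k/2}\mathcal L\big[R^{k/2}F(z)\big]=F''-V'F'+\tfrac k2(\beta+z^2)F=-e^{V/2}H_k\big[e^{-V/2}F\big]. \tag{12}$$

(ii) Let $\Phi$ be the normal distribution function, and put $F(z)=\Phi(z/\sqrt2)-\frac12$. By Eqs. (10) and (12),

$$\mathbb P(\xi>0)-\tfrac12=e^{V(1)/2}\,\big(e^{-xH_0}e^{-V/2}F\big)(1).$$

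The potential in $H_0$ is even and confining. Its spectrum is therefore discrete and simple, the ground state is $e^{-V/2}$ at energy $0$, and the first excited state $\psi_1$ is odd and can be taken positive for $z>0$. The function $F$ is also odd and positive for $z>0$. So the leading term of the eigenfunction expansion is a positive multiple of $e^{-\Delta x}\psi_1$. The expansion can be evaluated at $z=1$, because the potential is bounded below and hence $e^{-H_0}$ maps $L^2$ boundedly into bounded continuous functions.

For $\beta=1$, the trial state $ze^{-V/2}$ gives $\Delta\le1/\langle z^2\rangle<1.37$, using the value in (iii). For the lower bound, $(\partial_z+V'/2)\psi_1$ is an eigenfunction with eigenvalue $\Delta$ of

$$-\partial_z^2+\tfrac14V'^2+\tfrac12V''\ \ge\ -\partial_z^2+\tfrac{13}{16}z^2+\tfrac14 .$$

Thus $\Delta\ge(1+\sqrt{13})/4>1.15$.

(iii) The process $z$ is ergodic, with stationary density proportional to $e^{-V}$. Apply the ergodic theorem to the exponent in Eq. (10). The prefactor does not contribute, since $z_x$ is tight and $g$ has a bounded density.

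For $\beta>0$ we have $\int e^{-V}dz=\sqrt{\beta/2}\,e^{\beta^2/16}K_{1/4}(\beta^2/16)$. Differentiating in $\beta$ gives $\langle z^2\rangle=\frac\beta2(K_{3/4}/K_{1/4}-1)$. At $\beta=1$ this is $0.7319\ldots$, so $\gamma\approx0.866$.

(iv) Let $\lambda_k$ be the largest eigenvalue of $\mathsf J$. The diagonal entries are $O(k)$. The off-diagonal entries peak near $j=k/6$, at $(1+o(1))\sqrt{2k^3/27}$. Row sums bound $\lambda_k$ from above, and a constant trial vector on $\lfloor\sqrt k\rfloor$ indices near $k/6$ bounds it from below. Both bounds give $\lambda_k\sim(2k/3)^{3/2}$.

The matrix $e^{x\mathsf J}$ has nonnegative entries, and $1\le\mathsf v_j^2\le k!$. Therefore

$$e^{x\lambda_k}\le\mathbb E\xi^k\le(k+1)!\,e^{x\lambda_k}.$$

This proves the first claim for even $k$. Monotonicity of $L^k$ norms extends it to real $k$.

Now put $\zeta=\max(0,\ln|\xi|)$ and $l=\ln y$. For every real $a$,

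$$l^{-3}\ln\mathbb Ee^{al^2\zeta}\to x\big(\tfrac23\max(a,0)\big)^{3/2}.$$

The limit is finite and differentiable in $a$. By the Gärtner–Ellis theorem [17], $\zeta/l$ obeys a large deviation principle at speed $l^3$. Its rate function is the Legendre transform, which equals $b^3/(2x^2)$ at $b\ge0$. The event $\zeta/l>1$ gives the second claim. ∎

*Examples.* At $\beta=1$,

$$\mathbb E\xi=1,\qquad\mathbb E\xi^2=3e^{2x},\qquad\mathbb E\xi^3=\tfrac{32}5e^{3x}+\tfrac35e^{-2x}. \tag{13}$$

The second moment reproduces the scaling function $3x^2e^{2x}$ of Ref. [1], in which the factor $x^2$ is the rescaled squared mean. The fourth moment grows at the rate $4.86\ldots$, the largest root of $\lambda^3-3\lambda^2-14\lambda+24$.

For general $\beta$,

$$\ln\mathbb E\xi^2=\ln3+\tfrac23(\beta+2)\,x+\tfrac19(\beta-1)^2x^2+O(x^3). \tag{14}$$

The Potts form has no quadratic term, so no choice of Thouless length recovers it when $\beta\ne1$. Ref. [1] expected that form to persist in other TRS systems with an effective coupling. The models above show that a second parameter can be needed.

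## VII. Discussion and outlook

We have identified the law behind the three-state Potts model of the 2PAF. Two of the Potts states are dimers and the third is a pair of monomers. With more replicas this distinction matters, and conversion between monomers and dimers produces the sextic oscillator. The sign rule of Ref. [1] holds for the mean at every $x$, but in the limit law a single circuit obeys it with probability close to $1/2$ once the operator spans many Thouless lengths.

Our proofs require $q\to\infty$ in the RPM, and gates on about $\frac12\log_qL$ sites in the staircase circuit. They do not cover brick-wall circuits of two-site gates at fixed $q$, or Hamiltonians. We conjecture that Eq. (2) also describes the global TRS brick-wall circuit, and Lemma 2 reduces this to a replica calculation. Operators that wind around a periodic chain, and time reversal with $\mathcal T^2=-1$, also remain open.

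## Appendix A: From conditional moments to distributions

**Proof of Lemma 1.** The coefficients of Eq. (1) are locally Lipschitz for $R>0$, and every solution has $R_s\ge e^{\beta s}$. Moreover $\mathcal L(m^2+R)^k\le c_k(m^2+R)^k$ for each $k$. This gives existence, pathwise uniqueness, non-explosion and finite moments.

For each group $i$, take a solution of Eq. (1) whose noise agrees with $B$ up to $s_i$ and is independent afterwards. Give each group its own Gaussian $g$. Write $m^{(r)},R^{(r)},\xi^{(r)}$ for the variables of the group containing replica $r$. The expectation in the lemma is $\mathbb E\prod_r\xi^{(r)}$.

For admissible $\sigma$, put

$$\phi_\sigma(s)=\prod_{\text{monomers }r}m_s^{(r)}\prod_{\text{dimers }\{r,r'\}}R_s^{(r)} .$$

This is well defined, because $R^{(r)}_s=R_s^{(r')}$ for an admissible dimer.

Apply Itô's formula. Two monomers that share their noise contribute the covariation $2R\,ds$, which is one factor $R$ for each type of dimer. Two monomers with independent noise contribute nothing. A dimer contributes the drift $m^2+\kappa R+(\beta-\kappa)R$, whose terms are the splitting, the change of type and the diagonal entry.

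Between cuts $i$ and $i+1$, the vector $(\mathbb E\phi_\sigma)$ therefore evolves with $\Gamma_i$. It starts from $\mathbf 1$, and the inadmissible entries are dropped at each cut. Finally, Wick's theorem for the $g$'s turns $\prod_r\xi^{(r)}$ into the sum of $\phi_\sigma(x)$ over admissible $\sigma$. This is Eq. (5). ∎

The closure of the moment equations is the familiar one for polynomial diffusions [18]. As Ref. [18] points out, moments need not determine the marginal laws of such processes. We therefore identify the martingale problem instead.

**Proof of Lemma 2.** By Eq. (11),

$$\mathbb E[\xi^k_{x,\beta}\,|\,\mathcal F_s^B]=P_{k,s}(m_s,R_s)$$

for polynomials $P_{k,s}$ whose coefficients are continuous in $s\in[0,x]$. We have $P_{1,s}=m$ and $P_{2,s}=a_sm^2+b_sR$. Here $b_s>0$, because the off-diagonal coefficients in Eq. (11) are nonnegative. Define

$$M^\nu_{k,s}=\mathbb E[\xi_\nu^k\,|\,\mathcal F^\nu_s],\qquad m_s^\nu=M_{1,s}^\nu,\qquad R^\nu_s=\frac{M^\nu_{2,s}-a_s(m^\nu_s)^2}{b_s}.$$

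By hypothesis, the joint moments of these variables converge to those of $P_{k,s}(m_s,R_s)$, $m_s$ and $R_s$. In particular,

$$\mathbb E\big[M^\nu_{k,s}-P_{k,s}(m_s^\nu,R_s^\nu)\big]^2\to0. \tag{A1}$$

Every moment of $\xi_\nu$ is also bounded in $\nu$.

*Step 1: a subsequential limit.* By tightness, any subsequence has a further subsequence along which $(\xi_\nu,(m^\nu_s,R_s^\nu)_{s\in\mathcal S})$ converges in law. Call the limit $(\tilde\xi,\tilde m,\tilde R)$. By uniform integrability, $(\tilde m,\tilde R)$ has the same joint moments as $(m,R)$, and $\tilde m$ is a martingale in the filtration of $(\tilde m,\tilde R)$.

The fourth moments of the increments are $O(|s-s'|^2)$, as they are for $(m,R)$. Kolmogorov's criterion extends $(\tilde m,\tilde R)$ continuously to $[0,x]$. The joint moments and the martingale property carry over to the extension.

*Step 2: identifying the process.* Consider

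$$\tilde m_0-1,\qquad \tilde R_s-1-\int_0^s(\beta\tilde R+\tilde m^2),\qquad \sum_i(\tilde m_{s_{i+1}}-\tilde m_{s_i})^2-\int_0^s2\tilde R,$$

where $(s_i)$ is a partition of $[0,s]$. The mean square of each expression is determined by joint moments, so it equals its value for $(m,R)$. The first two therefore vanish, and the third tends to zero with the mesh.

Thus $\tilde R>0$, and $\tilde m$ is a continuous martingale with quadratic variation $\int2\tilde R$. By Lévy's characterization, $\int(2\tilde R)^{-1/2}d\tilde m$ is a Brownian motion. So $(\tilde m,\tilde R)$ solves Eq. (1) and has the law of $(m,R)$.

*Step 3: the Gaussian at the boundary.* For bounded continuous $F$ and $s\in\mathcal S$, Eq. (A1) gives

$$\mathbb E\big[\tilde\xi^kF(\tilde m_s,\tilde R_s)\big]=\mathbb E\big[P_{k,s}(\tilde m_s,\tilde R_s)F(\tilde m_s,\tilde R_s)\big].$$

Let $s\uparrow x$. Conditionally on $(\tilde m_x,\tilde R_x)$, the variable $\tilde\xi$ has the moments of a Gaussian with mean $\tilde m_x$ and variance $2\tilde R_x$. A Gaussian is determined by its moments, so $\tilde\xi$ has the law (2). Since every subsequential limit has this law, the lemma follows. ∎

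## Appendix B: 2PAF diagrams

We use the Weingarten formulas in the following form [19]. Consider the average of $M$ entries and $M$ conjugate entries of a $q\times q$ CUE or COE matrix. It is a weighted sum over bijections that identify the indices of the entries with those of the conjugates. For the CUE, rows go to rows and columns to columns. For the COE, all bijections occur. The weight is $q^{-M}(1+O(1/q))$ if the two indices of every entry go to a single conjugate entry, and $O(q^{-M-1})$ otherwise.

**Proof of Lemma 3.** Using $O^T=fO$ at the final time,

$$f\mathcal NC=\sum_{a,b}O_{a_0b_0}O_{a_tb_t}\prod_{i=1}^t[u_i]_{a_ia_{i-1}}[u_i]^*_{b_ib_{i-1}}\prod_{i=0}^te^{\mathrm ic_i[\varphi^{(i)}(a_i)-\varphi^{(i)}(b_i)]}.$$

Here $a$ and $b$ are the forward and backward paths of many-body configurations, and $\varphi^{(t)}=\varphi^{(0)}$. The coefficients are $c_0=c_t=\frac12$, and $c_i=1$ otherwise. To obtain $fq^nC$, we attach a factor $1/q$ to each site outside the support.

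Take $k$ replicas and average over the one-site gates. For fixed indices, the phase average lies in $(0,1]$. It therefore suffices to discard diagrams by bounding their total absolute weight at each site.

*Sites in the support.* The gates at one site are joined by $2kt$ wires. Of these, $k(t-1)$ join two forward gates, $k(t-1)$ join two backward gates, and $2k$ join a forward gate to a backward gate through an operator. A diagram closes the wires into loops.

Each loop has absolute weight at most $q$, because $X$ and $Y$ have one nonzero entry per row, of modulus one. A loop with a single wire must use an operator wire, and it vanishes because the operator has zero diagonal. So there are at most $kt$ loops, and each diagram has absolute weight $O(1)$. The weight is $O(1/q)$ unless gates are matched whole and every loop has two wires.

In a two-wire loop, either a forward wire meets a backward wire, or two operator wires meet. Following the gates along a forward path, we see that a leading diagram maps the whole path onto one backward path, in the same or the reversed direction. The end points define a permutation $\sigma$ with $\sigma(-e)=-\sigma(e)$. The operator loops have two wires exactly when $\sigma$ is a fixed-point-free involution.

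The leading diagrams are thus the admissible $\sigma\in\Omega_k$. Each occurs once, the reversed pairings being allowed by $u_{t+1-i}=u_i^T$. In each operator loop the two matrix entries are complex conjugates, and their product is $1$. Up to a factor $1+O(1/q)$, the diagram is a uniform average over its $kt$ free indices.

*Sites outside the support.* One-wire loops are now allowed. With $l\le2k$ of them, there are at most $kt+l/2$ loops in total. Together with the factor $q^{-k}$, this leaves one leading diagram, $\sigma=\mathrm{id}$. It is again a uniform average.

*Bonds.* We average the phases as in Refs. [5, 10]. Except for a fraction $O(1/q)$ of the index assignments, the $k(t+1)$ forward indices at each site are distinct. The diagram $\sigma$ carries the forward slot $(r,i)$ to the backward slot $(r',i)$ if $\sigma(r)=r'$, and to $(r',t-i)$ if $\sigma(r)=-r'$.

Consider a bond between states $\sigma$ and $\tau$. If they carry a forward slot to the same backward slot, the two phases cancel. Admissibility at both sites ensures that the replicas concerned share this bond. All remaining phases are distinct Gaussian variables. Each uncancelled forward slot, together with its image under $\sigma$, therefore contributes $e^{-\epsilon c_i^2}$.

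If $\sigma(r)\ne\tau(r)$, the two images differ at every time $i$. The only exception is $i=t/2$ when $\sigma(r)=-\tau(r)$. Since $\sum_ic_i^2=t-\frac12$, the bond weight is $\mathcal B_{\sigma\tau}$.

For odd $t$, a bond leaving the support has weight $\rho^k$ for every $\sigma\in\Omega_k$. For even $t$ there is no such bond, by assumption. The case $k=1$ gives the mean, and dividing by its $k$-th power gives Eq. (7). ∎

## Appendix C: Transfer matrix at finite $q$

**Proof of Lemma 4.** The graph of a map $S$ from the range of $P$ to the range of $Q$ is $T$-invariant if

$$QTP+QTQ\,S=S\,(PTP+PTQ\,S).$$

The implicit function theorem gives a solution $S=(1-T_\perp)^{-1}QTP+O(\delta^2)$. Conjugation by $1+S=1+O(\delta)$ makes $T$ block triangular. Its diagonal blocks are $P+\delta^2E+O(\delta^3)$ and $T_\perp+O(\delta)$, and its off-diagonal block is $O(\delta)$.

In the $M$-th power, the first block tends to $e^{yE}$ and the second to zero. The off-diagonal block remains $O(\delta)$, by summing a geometric series. ∎

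**Proof of Lemma 5.** By Eq. (3), $f\mathcal NC=\langle\Psi|A\otimes A|\Psi\rangle$, where $\Psi$ is the product over sites of $\sum_a|aa\rangle$. Label the two copies of $A$ in replica $r$ by $\pm r$.

*Exact transfer matrix.* Let $\mathcal H_j\subset S_{2k}$ consist of the permutations that exchange labels only among replicas sharing $v_j$. Averaging over this gate and its independent copies is the orthogonal projection onto the span of the corresponding permutation operators $P_\tau$ [20].

Let $\#\tau$ be the number of cycles of $\tau$, and put $|\tau|=2k-\#\tau$. Let $G(y)_{\sigma\tau}=y^{-|\sigma^{-1}\tau|}$, restricted to $\mathcal H_j$. The coefficient matrix of the projection is $(q\chi)^{-2k}G(q\chi)^{-1}$. The other factors are as follows.

- The link between consecutive gates gives $\chi^{2k}G(\chi)$.
- The site entering gate $j$ gives $q^k\alpha_j(\tau)$. Here $\alpha_j(\tau)=q^{\#\tau-k}$, except that $\alpha_j(\tau)=0$ if the site carries a Pauli operator and $\tau$ has an odd cycle.
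- The site leaving the gate gives $q^k\omega(\tau)=\langle\psi|P_\tau|\psi\rangle$, where $\psi=\bigotimes_r\sum_a|aa\rangle_{r,-r}$. Thus $\omega(\tau)=1$ if $\tau$ commutes with $e\mapsto-e$, and $0<\omega(\tau)\le1/q$ otherwise.
- The first $D$ inputs and the last $D$ outputs each give $\chi^k$ times a boundary vector. For $D\ge p$, both vectors have entries in $[0,1]$ and equal $1$ on $\Omega_k$.

The explicit powers of $q$ and $\chi$ cancel. Gate $j$ therefore acts by $K\alpha_j$, where

$$K=G(\chi)\,\omega\,G(q\chi)^{-1}$$

and $\alpha_j,\omega$ are read as diagonal matrices. At a cut, the entries outside the smaller group are dropped. The last gate has no outgoing link, which only multiplies the final boundary vector by $G(\chi)^{-1}\to1$.

*Leading states.* Put $\delta=1/\chi$, and let $T$ be the product of $K\alpha_j$ over one period. At $\delta=0$ it is diagonal. Its entry vanishes if $\tau$ has an odd cycle, and otherwise equals $(q^{\#\tau-k}\omega(\tau))^p$. This is $1$ on $\Omega_k\cap\mathcal H_j$, the admissible states, and at most $q^{-p}$ elsewhere. Let $P$ project onto the admissible states.

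*Second order.* Let $J_i$ connect permutations with $|\sigma^{-1}\tau|=i$. Then

$$K=\omega+\delta\Big(J_1\omega-\frac{\omega J_1}q\Big)+\delta^2\Big(J_2\omega-\frac{J_1\omega J_1}q+\frac{\omega(J_1^2-J_2)}{q^2}\Big)+O(\delta^3).$$

All elements of $\Omega_k$ have the same parity, so $PJ_1P=0$. On $\Omega_k$ we have $J_2=\Gamma(1,1)$.

A second-order transition $\sigma\to\sigma'$ is either a direct term of $K$ or an excursion through a state $\tau$ adjacent to both. An excursion leaves with amplitude $\delta(1-\omega(\tau)/q)$. It collects $l\ge1$ consecutive factors $\alpha_j(\tau)$ and $l-1$ factors $\omega(\tau)$. It returns with amplitude $\delta(\omega(\tau)-1/q)$.

Let $\bar\alpha_l(\tau)$ be the product of $l$ consecutive factors $\alpha_j(\tau)$, averaged over the $p$ starting points. The matrix $E$ of Lemma 4 is then

$$\frac{E_{\sigma'\sigma}}p=(1-q^{-2})(J_2)_{\sigma'\sigma}+\sum_\tau\Big(\omega(\tau)-\frac1q\Big)\Big[-\frac1q+\Big(1-\frac{\omega(\tau)}q\Big)\sum_{l\ge1}\omega(\tau)^{l-1}\bar\alpha_l(\tau)\Big].$$

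Write $\tau=\sigma\cdot(e\,e')$. Since $P_\sigma\psi=\psi$, we have $\omega(\tau)=1$ if $e'=-e$, and $\omega(\tau)=1/q$ otherwise. There are three cases.

1. The transposition merges two pairs of $\sigma$. All cycles remain even, so $\bar\alpha_l=q^{-l}$ and the square bracket vanishes.
2. It splits a pair belonging to a dimer. Then $\omega(\tau)=1/q$ and the prefactor vanishes.
3. It splits a monomer. Then $\omega(\tau)=1$. Also $\sigma'=\sigma$, since only this transposition removes both fixed points of $\tau$. Now $\alpha_j(\tau)$ is $q$ on identity sites and $0$ on Pauli sites, so $\sum_l\bar\alpha_l=\theta$. The contribution is
$$(1-q^{-1})\big[-q^{-1}+(1-q^{-1})\theta\big]=(1-q^{-2})h.$$

The number of monomers is $k$ minus twice the number of dimers. On the admissible states we therefore have

$$E=p\,(1-q^{-2})\,\big[\Gamma(1-2h,1)+kh\big].$$

Apply Lemma 4 to each stretch between distinct cuts and to the two end stretches. The boundary vectors equal $1$ on $\Omega_k$, so the limit is $e^{khx}Z$. ∎
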